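# The Degree of Scalarizations for Approximating Multiobjective Optimization Problems: Tight Bounds for Every Objective Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the degree of a scalarization must be for its optimal solutions to approximate every instance of a multiobjective optimization problem. Helfrich, Herzel, Ruzika, and Thielen showed that, for unrestricted scalarizing functions, it does not matter which objectives are minimized and which are maximized. For polynomial scalarizing functions, we show that there are exactly three cases. Suppose that $m$ of the $p$ objectives are maximized and that all objective values lie in $[1,R]$. Up to absolute constants, the least degree that guarantees approximation quality $1+\varepsilon$ is $\varepsilon^{-1/2}$ times
$$\ln p\quad(m=0),\qquad \ln p+\ln R\quad(m=1),\qquad \ln p+\sqrt R\,\ln m\quad(m\ge2).$$
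As a function of the encoding length of the objective values, the degree is thus constant, linear, or exponential. Convex, separable, weighted scalarizations attain these bounds. For minimization, they improve quadratically on the dependence on $1/\varepsilon$ of the weighted $q$-norms.

For fixed $p$, we also determine the order of the best approximation error for every degree. Finally, we show that the three cases collapse for rational scalarizing functions: the least degree is then $\Theta(\ln\frac1\varepsilon\,\ln\ln\frac1\varepsilon)$ for every objective decomposition, independently of $R$.

**Keywords:** Multiobjective Optimization, Approximation, Scalarizations, Monotone Polynomials, Rational Functions

## 1 Introduction

A multiobjective optimization problem can have far too many nondominated images to list. One therefore often settles for an *approximation set*, which matches every feasible solution in all objectives up to a factor $\alpha$. A standard way to obtain such a set is a *scalarization*: one combines the objectives by a monotone function, optimizes the result, and repeats this for a family of such functions.

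For $p$ minimization objectives, weighted sums guarantee $\alpha=p$, and weighted sums of $d$-th powers guarantee $\alpha=p^{1/d}$. Neither family guarantees any constant for maximization. Helfrich et al. (2024) showed that this asymmetry disappears if one substitutes $1/y_i$ for every maximized objective value $y_i$. They also pointed out that the resulting functions are nonlinear.

Weighted sums and sums of powers are polynomials, and their transforms are rational functions. Both kinds of functions have a natural measure of nonlinearity, which leads to the question of this paper: *What is the least degree of a scalarization that guarantees a given approximation quality?* In particular, are $d$-th powers the best use of degree $d$? Can polynomials handle maximization objectives at all? How much is gained by allowing division?

### 1.1 Related Work

The general study of approximation sets goes back to Papadimitriou and Yannakakis (2000). The guarantees of weighted sums and $q$-norms for minimization, and their failure for maximization, were studied by Glaßer et al. (2010) and Bazgan et al. (2022). The closest work is that of Helfrich et al. (2024), whose framework we adopt. Besides their transformation theorem, they determine the exact quality of all weighted scalarizations induced by strictly monotone norms. They also show that differences of such norms fail as soon as one objective is maximized.

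Within the family of $q$-norms, the size of the exponent has been studied repeatedly. Gearhart (1979) proves convergence to the nondominated set as $q\to\infty$. For minimization problems with integer objective values at most $R$, Büsing et al. (2017) show that every $q>\ln p/\ln(1+1/R)$, which is about $R\ln p$, reaches all nondominated images. Neussel and Stein (2026) give sufficient exponents for properly efficient points with bounded trade-offs. Quadratic scalarizations have also been used (Dandurand and Wiecek 2016). We are not aware of earlier work that optimizes over all scalarizations of a given degree.

A related line of research concerns polynomials whose sign represents an intersection of halfspaces. Sums of Chebyshev polynomials of degree $O(\varepsilon^{-1/2}\ln p)$ do this for $p$ halfspaces with margin $\varepsilon$ (Klivans et al. 2004; Alman et al. 2016). Our construction for minimization is a monotone and convex version of that idea. Lower bounds for sign representation are too weak for our purpose, however. For two halfspaces, degree $O(\ln\frac1\varepsilon)$ suffices by a construction of Beigel et al. (1995) based on Newman (1964), and Sherstov (2013) proved that this order is optimal. Our lower bounds are larger, exponentially so for polynomials, because scalarizing functions must be monotone.

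### 1.2 Our Contribution

In Sections 3 and 4, we determine the least degree of a polynomial scalarization of quality $1+\varepsilon$, up to absolute constants, simultaneously in $\varepsilon$, $R$, $p$, and $m$ (Theorem 4.2). The main step is an inequality for monotone polynomials in several variables (Proposition 4.1). It also shows that degree $\Theta(\sqrt R\ln p)$ is necessary and sufficient for reaching all nondominated images of integer-valued instances, compared with the exponent $R\ln p$ known for norms.

In Section 5, we prescribe the degree instead of the quality. For minimization with many objectives, we obtain the exact leading constant. For fixed $p$, we determine the best approximation error up to constant factors for all degrees and all decompositions (Table 1). In particular, polynomials of bounded degree guarantee no constant quality if even one objective is maximized.

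In Section 6, we prove matching upper and lower bounds for rational scalarizations.

## 2 Preliminaries

We use the terminology of Helfrich et al. (2024). Let $p\ge2$. An *objective decomposition* $\Pi=(\mathrm{MIN},\mathrm{MAX})$ is a partition of $\{1,\dots,p\}$. Throughout, $k:=|\mathrm{MIN}|$ and $m:=|\mathrm{MAX}|$. An *instance* $(X,f)$ of type $\Pi$ has a nonempty compact image set $f(X)\subseteq\mathbb R^p_>:=(0,\infty)^p$.

We write $y\leqq_\Pi y'$ if $y_i\le y_i'$ for $i\in\mathrm{MIN}$ and $y_i\ge y_i'$ for $i\in\mathrm{MAX}$, and $y<_\Pi y'$ if all these inequalities are strict. For $\alpha\ge1$, a point $y$ *$\alpha$-approximates* $\bar y$ if $y_i\le\alpha\bar y_i$ for $i\in\mathrm{MIN}$ and $y_i\ge\bar y_i/\alpha$ for $i\in\mathrm{MAX}$. A set of solutions is an *$\alpha$-approximation set* if every point of $f(X)$ is $\alpha$-approximated by the image of one of its members. The unit vectors are denoted by $\mathbf e_i$ and the all-ones vector by $\mathbf 1$.

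**Definition 2.1.** A *scalarizing function* is a continuous function $s\colon\mathbb R^p_>\to\mathbb R$ such that $y<_\Pi y'$ implies $s(y)<s(y')$. A *scalarization* is a set $S$ of scalarizing functions. A solution is *$S$-supported* if it minimizes $s\circ f$ for some $s\in S$. An *optimal solution set for $S$* contains such a minimizer for each $s\in S$.

By continuity, $y\leqq_\Pi y'$ implies $s(y)\le s(y')$. The *weighted scalarization* induced by $s$ and $W\subseteq\mathbb R^p_>$ consists of the functions $y\mapsto s(w_1y_1,\dots,w_py_p)$ with $w\in W$.

Let $Y_R:=[1,R]^p$ and $Y_\infty:=\mathbb R^p_>$. An instance has *range $R$* if $f(X)\subseteq Y_R$. Every instance has finite range after a rescaling of its objectives, and rescaling affects neither degrees nor approximation qualities.

**Definition 2.2.** A scalarization $S$ *achieves quality $\alpha$ on range $R$* if the $S$-supported solutions form an $\alpha$-approximation set in every instance of type $\Pi$ and range $R$.

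- $D_\Pi(\alpha,R)$ is the least $d$ for which this is possible with polynomials of total degree at most $d$.
- $D^{\mathrm{rat}}_\Pi(\alpha,R)$ is the least $d$ for which this is possible with quotients of two such polynomials, where the denominator has no zero in $\mathbb R^p_>$.
- $A_\Pi(d,R):=\inf\{\alpha\ge1 \mid D_\Pi(\alpha,R)\le d\}$.

The scalarization may be infinite and may depend on $\alpha$ and $R$. All our upper bounds have the stronger property that *every* optimal solution set is an $\alpha$-approximation set. They rely on the following form of the level set argument of Helfrich et al. (2024, Section 4).

**Lemma 2.3.** *Suppose that, for each $\bar y\in Y_R$, there is an $s\in S$ such that every $y\in Y_R$ with $s(y)\le s(\bar y)$ $\alpha$-approximates $\bar y$. Then, in every instance of range $R$, every optimal solution set for $S$ is an $\alpha$-approximation set.*

*Proof.* If $\bar y\in f(X)$, the image $y$ of any optimal solution for the corresponding $s$ satisfies $s(y)\le s(\bar y)$. ∎

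Our lower bounds use instances with at most $p+1$ solutions.

**Lemma 2.4.** *Let $S$ achieve quality $\alpha$ on range $R$, and let $\emptyset\ne J\subseteq\{1,\dots,p\}$. Let $b,\bar y,v\in Y_R$ satisfy $b<_\Pi\bar y$ and*
$$v_i>\alpha\bar y_i\quad(i\in J\cap\mathrm{MIN}),\qquad v_i<\bar y_i/\alpha\quad(i\in J\cap\mathrm{MAX}).$$
*Let $y^{(i)}$ be obtained from $b$ by replacing $b_i$ with $v_i$. Then there is an $s\in S$ such that, for all $i\in J$,*
$$y^{(i)}\leqq_\Pi y\ \Rightarrow\ s(y)\ge s(\bar y),\qquad y^{(i)}<_\Pi y\ \Rightarrow\ s(y)>s(\bar y).$$
*If $s$ is a polynomial, this also holds for all $y\in[0,\infty)^p$.*

*Proof.* Consider an instance with one solution for each of the images $\bar y$ and $y^{(i)}$, $i\in J$. No $y^{(i)}$ $\alpha$-approximates $\bar y$, so $\bar y$ is optimal for some $s\in S$. Both implications follow by monotonicity. On the boundary of the orthant, the first follows by continuity, and the second by passing through the midpoint of $y^{(i)}$ and $y$. ∎

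When applying Lemma 2.4, we specify the triples $(b_i,\bar y_i,v_i)$ only for $i\in J$. For $i\notin J$, we take $\{b_i,\bar y_i\}=\{1,2\}$ in the appropriate order and fix the variable $y_i$ at $\bar y_i$.

We need two classical inequalities for a real univariate polynomial $q$ of degree at most $d$ (see Borwein and Erdélyi 1995). Here, $T_d$ is the Chebyshev polynomial, so $T_d(2\cosh^2\theta-1)=\cosh(2d\theta)$.

- *Markov's inequality.* If $q$ maps an interval of length $\lambda$ into an interval of length $M$, then $|q'|\le d^2M/\lambda$ on the former.
- *Chebyshev's inequality.* If $q$ maps $[0,1]$ into $[0,M]$, then $q(\cosh^2\theta)\le M\cosh^2(d\theta)$ for all $\theta\ge0$.

The next three lemmas are quantitative forms of classical facts: Bernstein's growth inequality, the Bernstein–Siciak cross theorem (Siciak 1969), and the Cauchy estimates. They are proved in Appendix A. It is important that their constants do not grow with the number of variables. In all three, $P$ is a polynomial of total degree at most $d$ in $n$ variables, and $I_i$ is a compact real interval of length $|I_i|>0$.

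**Lemma 2.5.** *Let $|P|\le M$ on $I_1\times\dots\times I_n$. If $z\in\mathbb C^n$ satisfies $\operatorname{dist}(z_i,I_i)\le\delta|I_i|$ for all $i$, then $|P(z)|\le M\min\{e^{2\sqrt\delta},\,2+4\delta\}^d$.*

**Lemma 2.6.** *Let $n\ge2$, $\delta>0$, and $I_i\supseteq[-1,1]$ for all $i$. Suppose that $|P|\le1$ at every point of $I_1\times\dots\times I_n$ with at least one coordinate in $[-1,1]$. If $z\in\mathbb C^n$ satisfies $2|z_i|+1\le(\delta|I_i|)^{1-1/n}$ for all $i$, then $|P(z)|\le e^{2d\sqrt\delta}$.*

**Lemma 2.7.** *Let $P(0)=0$, $h>0$, and $\rho_1,\dots,\rho_n\ge1$. If $|P|\le M$ on $\{z\in\mathbb C^n : |z_i|\le2h\rho_i\text{ for all }i\}$, then $\sum_i\rho_i|P(h\mathbf e_i)|\le M$.*

## 3 Constructing Polynomial Scalarizations

We first observe that powers are not optimal, even for two objectives.

**Example 3.1.** For biobjective minimization, the weighted $3$-norms have quality exactly $2^{1/3}\approx1.260$. The cubic $s(y)=(2y_1-1)^3+(2y_2-1)^3$ is also a scalarizing function, and $s(y)\le s(\mathbf 1)$ implies $(2y_i-1)^3<3$ for $i=1,2$. By Lemma 2.3, its weighted scalarization achieves quality $(1+3^{1/3})/2\approx1.221$.

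In general, $x^d$ has slope $d$ at $x=1$, whereas Markov's inequality permits slope $d^2$. The next lemma, proved in Appendix B, shows that monotonicity and convexity cost only a constant factor of this slope. Let $c_0:=10^{-4}$.

**Lemma 3.2.** *For every integer $n\ge1$, there is a polynomial $\psi_n$ of degree at most $n$ that is strictly increasing on $\mathbb R$, concave on $(-\infty,1]$, and satisfies $\psi_n(0)=0$, $\psi_n(1)=1$, and*
$$c_0\min\{1,n^2u\}\le\psi_n(u)\le n^2u\qquad(0\le u\le1).$$

For $0<\delta\le1$, let $\phi_\delta(x):=1-\psi_n(1-x)$ with $n=\lceil100/\sqrt\delta\rceil$. Then $\phi_\delta$ is strictly increasing on $\mathbb R$, convex on $[0,\infty)$, and fixes $0$ and $1$. Since $\phi_\delta'(1)\ge c_0n^2\ge1/\delta$, convexity gives
$$\phi_\delta(x)\ge1+(x-1)/\delta\qquad(x\ge1).\tag{1}$$
For $N\ge2$, let $\phi_{\delta,N}:=\phi_\delta^{\,r}$, where $r$ is the least odd integer with $2^r\ge N$. This polynomial is again strictly increasing on $\mathbb R$, convex on $[0,\infty)$, and fixes $0$ and $1$. Moreover,
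$$\deg\phi_{\delta,N}=O(\delta^{-1/2}\ln N),\qquad\phi_{\delta,N}(1+\delta)\ge N.\tag{2}$$
Define
$$\Lambda_\Pi(R):=\begin{cases}\ln p,&m=0,\\ \ln p+\ln R,&m=1,\\ \ln p+\sqrt R\,\ln m,&m\ge2.\end{cases}$$

**Theorem 3.3.** *Let $0<\varepsilon\le1$ and $1<R<\infty$. There is a weighted scalarization of degree $O(\Lambda_\Pi(R)/\sqrt\varepsilon)$ for which every optimal solution set is a $(1+\varepsilon)$-approximation set in every instance of range $R$. Its functions are sums of univariate polynomials and are convex on $Y_R$. If $m=0$, the same holds for $R=\infty$.*

*Proof.* Let $u(t):=(R-t)/(R-1)$. If $m=1$, assume that $\mathrm{MAX}=\{p\}$. Define
$$s(x):=\begin{cases}\displaystyle\sum_{i=1}^p\phi_{\varepsilon,p}(x_i),&m=0,\\[2mm] \displaystyle\frac1{2pR}\sum_{i\in\mathrm{MIN}}\phi_{\varepsilon,4pR}(x_i)+\phi_\varepsilon(u(x_p)),&m=1,\\[2mm] \displaystyle\frac1p\sum_{i\in\mathrm{MIN}}\phi_{\varepsilon,2p}(x_i)+\frac1m\sum_{i\in\mathrm{MAX}}\phi_{\varepsilon/(2R),\,2m}(u(x_i)),&m\ge2.\end{cases}$$
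This is a scalarizing function of the claimed degree. For $\bar y\in Y_R$, use the weights $w_i=1/\bar y_i$, so that $s$ is evaluated at $x_i=y_i/\bar y_i$. For $y\in Y_R$, we have $0<x_i\le R$, where all summands are nonnegative and convex.

Suppose that $y\in Y_R$ does not $(1+\varepsilon)$-approximate $\bar y$. Then either $x_i>1+\varepsilon$ for some $i\in\mathrm{MIN}$, or $x_i<1/(1+\varepsilon)\le1-\varepsilon/2$ for some $i\in\mathrm{MAX}$. In the latter case, $u(x_i)>1+\varepsilon/(2R)$.

By (1) and (2), the $i$-th summand alone then exceeds $p$ if $m=0$, exceeds $1+1/(2R)$ if $m=1$, and exceeds $2$ if $m\ge2$. In each case, this number is at least $s(\mathbf 1)$. Hence, $s(x)>s(\mathbf 1)$, and Lemma 2.3 applies. ∎

The construction indicates why the case $m=1$ is special. A single maximized objective can gain a factor $R$ only at the expense of minimized objectives, whose penalties grow exponentially with the degree. With two maximized objectives, a small loss in either one must outweigh a gain of a factor $R$ in the other.

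## 4 Lower Bounds for General Polynomial Scalarizations

We now show that Theorem 3.3 cannot be improved by giving up convexity, separability, or the weighted structure. The idea is as follows. Where some coordinate is clearly worse than at the target point, the scalarizing function is bounded from below, and monotonicity bounds it from above. These regions form a cross, so Lemma 2.6 carries the bounds to a complex neighborhood of the target. There, Lemma 2.7 limits the total effect of the individual coordinates.

**Proposition 4.1.** *Let $n\ge2$, $L_1,\dots,L_n>0$, and $L:=\min_iL_i$. Let $P$ be a real polynomial of total degree at most $d$ that is nondecreasing in each variable on $B:=\prod_i[-L_i,6]$. Suppose that $P(0)=0$, that $P(6\cdot\mathbf 1)>0$, and that $P(a)\ge0$ for all $a\in B$ with $\max_ia_i\ge4$. Then*
$$\sum_{i=1}^n\sqrt{L_i/L}\ \le\ \exp\big(62\,d/\sqrt L\big).$$

*Proof.* Normalize $P(6\cdot\mathbf 1)=1$. Let $\tau:=d/\sqrt L$ and $\rho_i:=\sqrt{L_i/L}\ge1$.

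We first bound $P(4\mathbf e_i)$ from below. Let $a^{(i)}$ have $i$-th coordinate $4$ and all other coordinates $6$. If $a_i=4$ and $a_j\in[-L_j,0]$ for $j\ne i$, then $0\le P(a)\le P(4\mathbf e_i)$. Lemma 2.5, applied to the variables $a_j$, $j\neq i$, with $\delta=6/L$, yields
$$P(a^{(i)})\le e^{2\sqrt6\,\tau}P(4\mathbf e_i).$$
Next, fix $a_j=6$ for all $j\ne i$. Since $n\ge2$, we have $0\le P(a)\le P(a^{(i)})$ for $a_i\in[-L_i,4]$. Lemma 2.5 with $\delta=2/L$ yields $1\le e^{2\sqrt2\,\tau}P(a^{(i)})$. As $2\sqrt6+2\sqrt2<8$, we obtain
$$P(4\mathbf e_i)\ge e^{-8\tau}\qquad(i=1,\dots,n).\tag{3}$$

For the upper bound, note that $0\le P\le1$ at every point of $B$ with a coordinate in $[4,6]$. We apply Lemma 2.6 in the variables $z_i=a_i-5$, with $I_i=[-L_i-5,1]$ and $\delta=729/L$. If $a\in\mathbb C^n$ satisfies $|a_i|\le8\rho_i$ for all $i$, then
$$2|z_i|+1\le16\rho_i+11\le27\rho_i\le(\delta|I_i|)^{1/2}\le(\delta|I_i|)^{1-1/n},$$
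and hence $|P(a)|\le e^{54\tau}$. Lemma 2.7 with $h=4$ gives $\sum_i\rho_iP(4\mathbf e_i)\le e^{54\tau}$. Together with (3), this proves the claim. ∎

**Theorem 4.2 (Degree Theorem for Polynomial Scalarizations).** *For every objective decomposition $\Pi$, every $0<\varepsilon\le1$, and every $6\le R<\infty$,*
$$D_\Pi(1+\varepsilon,R)=\Theta\left(\frac{\Lambda_\Pi(R)}{\sqrt\varepsilon}\right),$$
*where the implied constants are absolute. If $m=0$, the same holds for $R=\infty$.*

*Proof.* The upper bound is Theorem 3.3. For the lower bound, it suffices to consider finite $R$. Let a scalarization of degree $d$ achieve quality $1+\varepsilon$ on range $R$. Introduce coordinates $a_i$ and lengths $L_i$ by
$$\begin{aligned}y_i&=2+\varepsilon a_i,&L_i&=1/\varepsilon&&(i\in\mathrm{MIN}),\\ y_i&=1+2\varepsilon-\varepsilon a_i/2,&L_i&=R/\varepsilon&&(i\in\mathrm{MAX}).\end{aligned}\tag{4}$$
In every objective, a larger $a_i$ is worse. Let $b_i,\bar y_i,v_i$ be the values of $y_i$ at $a_i=-L_i,0,4$. These triples are
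$$(1,\,2,\,2+4\varepsilon)\quad(i\in\mathrm{MIN}),\qquad(1+2\varepsilon+R/2,\ 1+2\varepsilon,\ 1)\quad(i\in\mathrm{MAX}).$$
All entries lie in $[1,R]$, and $v_i$ is worse than $\bar y_i$ by the factor $1+2\varepsilon$. Moreover, $a_i\in[-L_i,6]$ implies $y_i\ge0$.

For any $J$ with $|J|\ge2$, Lemma 2.4 therefore provides an $s$ such that $s(y)-s(\bar y)$, as a polynomial in $(a_i)_{i\in J}$, satisfies the hypotheses of Proposition 4.1. The choices $J=\{1,\dots,p\}$ and $J=\mathrm{MAX}$ give
$$d\ge\frac{\ln(k+m\sqrt R)}{62\sqrt\varepsilon}\quad\text{if }k\ge1,\qquad d\ge\frac{\sqrt R\,\ln m}{62\sqrt\varepsilon}\quad\text{if }m\ge2.$$
The number $k+m\sqrt R$ is at least $p$, and it is at least $\sqrt R$ if $m\ge1$. If $k=0$, then $\ln p=\ln m$. Thus, every term of $\Lambda_\Pi(R)$ is $O(d\sqrt\varepsilon)$. ∎

**Remark 4.3.** Without monotonicity, the quadratics $\|y-\bar y\|_2^2$ would make every feasible image optimal, including the dominated ones. On the other hand, the lower bound does not come from requiring monotonicity far away from the feasible images. For $\varepsilon\le1/2$, the proof uses it only on $[1/2,R]^p$.

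The same tools settle the exact problem considered for norms by Büsing et al. (2017).

**Corollary 4.4.** *Let $R\ge3$ be an integer. For every $\Pi$, the least degree of a polynomial scalarization $S$ such that, in every instance with $f(X)\subseteq\{1,\dots,R\}^p$, every nondominated image belongs to an $S$-supported solution is $\Theta(\sqrt R\ln p)$.*

*Proof.* Given a nondominated image $\bar y$, let $s(y):=\sum_i\phi_{1/R,p}\big(1\pm(y_i-\bar y_i)/R\big)$, with sign $+$ on $\mathrm{MIN}$ and $-$ on $\mathrm{MAX}$. All summands are positive on $Y_R$. Any other feasible image $y$ is worse than $\bar y$ by at least $1$ in some objective, so $s(y)>p=s(\bar y)$ by (2).

For the lower bound, take the instance from the proof of Lemma 2.4 with $J=\{1,\dots,p\}$, using the triples $(1,R-1,R)$ on $\mathrm{MIN}$ and $(R,2,1)$ on $\mathrm{MAX}$. Its image $\bar y$ is nondominated and thus optimal for some $s\in S$. In the coordinates $y_i=R-1+a_i/4$ and $y_i=2-a_i/4$, respectively, Proposition 4.1 applies to $s-s(\bar y)$ with $L_i=4(R-2)$. It gives $d\ge\sqrt{R-2}\,\ln p/31$. ∎

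## 5 Scalarizations of Prescribed Degree

Theorem 4.2 concerns qualities of at most $2$. We now study what an arbitrary degree can achieve.

### 5.1 A Sharp Constant for Minimization Problems

The lower bound in the next theorem uses the symmetrization argument of Nisan and Szegedy (1994).

**Theorem 5.1.** *If $m=0$ and $1\le d\le\sqrt p$, then*
$$\cosh^2\frac{\ln(p/d^2)}{2d}\ \le\ A_\Pi(d,\infty)\ \le\ \cosh^2\frac{\ln(8d^2p)}{2d}.$$
*Consequently, for fixed $\alpha>1$ and $p\to\infty$,*
$$D_\Pi(\alpha,\infty)=(1+o(1))\,\frac{\ln p}{\operatorname{arcosh}(2\alpha-1)}.$$

*Proof.* Let $\phi(x):=T_d(2x-1)-T_d(-1)+2d^2x$. We have $\phi'\ge0$ on $[0,1]$ by Markov's inequality, and $\phi'>0$ on $[1,\infty)$. Thus, $\phi$ is strictly increasing on $[0,\infty)$, with $\phi(0)=0$ and $\phi(1)\le4d^2$. For $\theta=\ln(8d^2p)/(2d)$,
$$\phi(\cosh^2\theta)\ge\cosh(2d\theta)\ge4d^2p\ge p\,\phi(1).$$
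Lemma 2.3, applied to the functions $\sum_i\phi(y_i/\bar y_i)$, gives the upper bound.

Conversely, suppose that degree $d$ achieves quality $\alpha$, and let $\beta=\cosh^2\theta>\alpha$ with $\theta>0$. For sufficiently small $\eta>0$, Lemma 2.4 applies with $J=\{1,\dots,p\}$ and the triples $(\eta,1+\eta,\beta+\eta)$. After shifting the variables by $\eta$ and normalizing, we obtain a polynomial $P$ that is nondecreasing on $[0,\infty)^p$ with
$$P(0)=0,\qquad P(\mathbf 1)=1,\qquad P(\beta\mathbf e_i)\ge1\quad(i=1,\dots,p).$$
Let $q(t)$ be the expectation of $P(\xi)$, where the $\xi_i\in\{0,1\}$ are independent with mean $t$. Then $q$ has degree at most $d$ and maps $[0,1]$ into itself. Hence, $\sum_iP(\mathbf e_i)=q'(0)\le d^2$, and $P(\mathbf e_i)\le d^2/p$ for some $i$. Chebyshev's inequality for $t\mapsto P(t\mathbf e_i)$ yields
$$1\le P(\beta\mathbf e_i)\le\frac{d^2}p\cosh^2(d\theta)\le\frac{d^2}p\,e^{2d\theta}.$$
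Letting $\beta\downarrow\alpha$ proves the lower bound.

For fixed $\alpha$, the upper bound gives $D_\Pi(\alpha,\infty)=O(\ln p)$. For such degrees, both $\ln(p/d^2)$ and $\ln(8d^2p)$ are $(1+o(1))\ln p$. The last claim follows since $2\operatorname{arcosh}\sqrt\alpha=\operatorname{arcosh}(2\alpha-1)$. ∎

Sums of powers need degree $\ln p/\ln\alpha$. For $\alpha=1.01$ and $p\to\infty$, this is about twenty times the optimal degree.

### 5.2 Problems with Maximization Objectives

**Theorem 5.2.** *Let $d\ge1$ and $6\le R<\infty$. There is a constant $C_p$, depending only on $p$, such that the following hold.*

1. *If $m=1$, then $\frac1{192}R^{1/(d+1)}\le A_\Pi(d,R)\le2kR^{1/(d+1)}$.*
2. *If $m\ge2$ and $d<m$, then $R/(2^md^2)\le A_\Pi(d,R)\le R$.*
3. *If $m\ge2$ and $d\ge m$, then $\frac1{33}(R/d^2)^{1-1/m}\le A_\Pi(d,R)\le C_p\max\{1,R/d^2\}^{1-1/m}$.*

*Proof.* We begin with the upper bounds. Any point of $Y_R$ $R$-approximates any other, so $A_\Pi(d,R)\le R$. For the other two bounds, we use Lemma 2.3 and write $x_i=y_i/\bar y_i$. Note that a maximized objective with $\bar y_i\le\alpha$ is $\alpha$-approximated by every $y\in Y_R$.

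*Upper bound in Statement 1.* Let $\mathrm{MAX}=\{p\}$ and $\alpha:=2kR^{1/(d+1)}$. If $\bar y_p\le\alpha$, use $s(y)=\sum_{i\in\mathrm{MIN}}x_i$. Then $s(y)\le s(\bar y)$ implies $x_i\le k\le\alpha$ for $i\in\mathrm{MIN}$. Otherwise, use $s(y)=\frac1{2k}\sum_{i\in\mathrm{MIN}}x_i^d-x_p$. Then $s(y)\le s(\bar y)=-1/2$ implies $x_p\ge1/2\ge1/\alpha$ and $x_i^d\le2kx_p\le2kR/\alpha\le\alpha^d$ for $i\in\mathrm{MIN}$.

*Upper bound in Statement 3.* We use a modification of the Nash product. Let $K_0:=2c_0^{-m}$. We may assume $R\ge K_0$, since $A_\Pi(d,R)\le R$. Set
$$n:=\min\big\{\lfloor d/m\rfloor,\lfloor\sqrt{R/K_0}\rfloor\big\},\qquad K:=\frac R{n^2},\qquad\alpha:=\frac{2p}{c_0}K^{1-1/m}.$$
Then $K_0\le K\le4\max\{m^2R/d^2,K_0\}$, so $\alpha$ has the claimed order. We may also assume $\mu:=\alpha/R<1$. By Lemma 3.2,
$$\psi_n(\mu)^m\ge c_0^m\min\{1,\alpha/K\}^m\ge2/K,\qquad\psi_n(1/R)\le1/K.\tag{5}$$
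Let $J:=\{j\in\mathrm{MAX}\mid\bar y_j>\alpha\}$. If $\mathrm{MIN}\cup J=\emptyset$, any linear scalarizing function serves for $\bar y$. Otherwise,
$$s(y):=\frac1{2p}\sum_{i\in\mathrm{MIN}}x_i^2-g(y),\qquad g(y):=\prod_{j\in J}\frac{\psi_n(\mu x_j)}{\psi_n(\mu)},$$
defines a scalarizing function of degree at most $\max\{2,mn\}\le d$. For $y\in Y_R$ and $j\in J$, we have $\mu x_j\le1$. Hence, (5) gives $g(y)\le K/2$ and $g(y)\le\frac K2\psi_n(\mu x_j)$.

Now let $s(y)\le s(\bar y)$. Since $s(\bar y)\le-1/2$, we get $g(y)\ge1/2$. For $j\in J$, this yields $\psi_n(\mu x_j)\ge1/K\ge\psi_n(1/R)$, that is, $x_j\ge1/\alpha$. For $i\in\mathrm{MIN}$, we get $x_i^2\le2p\,g(y)\le pK\le\alpha^2$.

For the lower bounds, suppose that degree $d$ achieves quality $\alpha$ on range $R$.

*Lower bound in Statement 1.* We may assume $\alpha<R/2$. Let $\alpha<\beta\le R/2$. Apply Lemma 2.4 to one minimized objective with triple $(1,2,2\beta)$ and to the maximized objective with triple $(R,\beta,1)$. We obtain a polynomial $P(x,y)$ that is nondecreasing in $x$ and nonincreasing in $y$, vanishes at $(2,\beta)$, and is nonnegative on
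$$\big([1,\infty)\times[0,1]\big)\cup\big([2\beta,\infty)\times[0,R]\big).$$
It is positive at $(2,0)$, so we may normalize $P(2,0)=1$.

Since $0\le P(x,0)\le1$ on $[1,2]$, Lemma 2.5 gives $P(4\beta,0)\le M:=(16\beta)^d$. Thus, $0\le P\le M$ on $[2\beta,4\beta]\times[0,R]$. By Markov's inequality in $y$, the polynomial $q(x):=P(x,0)-P(x,\beta)$ satisfies $|q|\le d^2\beta M/R$ on $[2\beta,4\beta]$. Lemma 2.5 with $\delta=1$ and the inequality $d^2\le2^{d+1}$ give
$$1=q(2)\le6^dd^2\beta M/R\le(192\beta)^{d+1}/R.$$
Letting $\beta\downarrow\alpha$ proves the claim.

*Lower bounds in Statements 2 and 3.* We may assume $\alpha<R$. Let $\alpha<\beta<R$, and apply Lemma 2.4 with $J=\mathrm{MAX}$ and the triples $(R,\beta,1)$. Regard $s$ as a function of the $m$ maximized objectives, and set
$$F(y):=\frac{s(0)-s(y)}{s(0)-s(\beta\mathbf 1)}.$$
The denominator is positive by Lemma 2.4. We have $F(0)=0$, $F(\beta\mathbf 1)=1$, and $0\le F\le1$ at all $y\in[0,R]^m$ with $\min_iy_i\le1$.

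If $d<m$, every monomial of $F$ omits a variable. Therefore, $\sum_{U\subseteq\mathrm{MAX}}(-1)^{|U|}F(\beta\mathbf 1_U)=0$, where $\mathbf 1_U$ is the indicator vector of $U$. For $U\ne\mathrm{MAX}$, the polynomial $t\mapsto F(t\mathbf 1_U)$ vanishes at $0$ and maps $[0,R]$ into $[0,1]$. Markov's inequality gives $F(\beta\mathbf 1_U)\le d^2\beta/R$, and hence $1\le2^md^2\beta/R$.

For arbitrary $d$, apply Lemma 2.6 with $z_i=2y_i-1$, $I_i=[-1,2R-1]$, and $\delta=d^{-2}$. Let $\Gamma:=(2R/d^2)^{1-1/m}$ and $r:=(\Gamma-3)/4$. Then $|F(t\mathbf 1)|\le e^2$ for all complex $t$ with $|t|\le r$. If $r>\beta$, the Schwarz lemma gives $1\le e^2\beta/r$. So $r\le e^2\beta$ in any case, and $\Gamma\le3+4e^2\beta\le33\beta$. Letting $\beta\downarrow\alpha$ proves both claims. ∎

Letting $R\to\infty$ gives an impossibility result that needs no norm structure.

**Corollary 5.3.** *If $m\ge1$, no polynomial scalarization of bounded degree achieves a finite quality in all instances of type $\Pi$.*

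For fixed $p$, the bounds fit together as follows.

| Maximized objectives | Degree | Order of $A_\Pi(d,R)-1$ |
|---|---|---|
| $m=0$ | $d\ge1$ | $1/d^2$ |
| $m=1$ | $d\le\ln R$ | $R^{1/(d+1)}$ |
| $m=1$ | $d\ge\ln R$ | $(\ln R)^2/d^2$ |
| $m\ge2$ | $d<m$ | $R$ |
| $m\ge2$ | $m\le d\le\sqrt R$ | $(R/d^2)^{1-1/m}$ |
| $m\ge2$ | $d\ge\max\{m,\sqrt R\}$ | $R/d^2$ |

*Table 1: The best approximation error of polynomial scalarizations of degree $d$ on range $R$.*

**Corollary 5.4.** *For all $d\ge1$ and $6\le R<\infty$, Table 1 gives $A_\Pi(d,R)-1$ up to factors depending only on $p$.*

*Proof.* Write $A=A_\Pi(d,R)$, and let $\lambda$ be $1$, $\ln R$, or $\sqrt R$ for $m=0$, $m=1$, or $m\ge2$, respectively. By Theorem 4.2, there are $c,C>0$ depending only on $p$ such that
$$A-1\ge\min\{1,(c\lambda/d)^2\}\quad\text{for all }d,\qquad A-1\le(C\lambda/d)^2\quad\text{for }d\ge C\lambda.$$
For $\max\{m,\lambda\}\le d\le C\lambda$, the value $A$ is bounded in terms of $p$, by Theorem 5.2 or, if $m=0$, by the quality $p$ of weighted sums. This settles the first, third, and sixth rows. In the other rows, $d\le\max\{m,\lambda\}$, so $A-1$ is bounded away from zero. It therefore has the same order as $A$, which is given by Theorem 5.2. ∎

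## 6 Rational Scalarizations

The substitution $y_i\mapsto1/y_i$ preserves rational functions and changes their degree by a factor depending only on $p$. In view of the transformation theorem of Helfrich et al. (2024), one therefore expects a single answer for all decompositions. To find it, we need two lemmas.

The first, proved in Appendix A, is a length–area estimate in the spirit of Gonchar (1969). The degree of a univariate rational function is the larger of the degrees of its numerator and denominator in lowest terms.

**Lemma 6.1.** *Let $r$ be a univariate rational function and $0<u<v$. Let $E\subseteq\mathbb R$ be a measurable set such that, for every $\sigma\in E$, the circle $|z|=e^\sigma$ contains a point with $|r|\le u$ and a point with $|r|\ge v$. Then $\deg r\ge\pi^{-2}|E|\ln(v/u)$, where $|E|$ is the Lebesgue measure of $E$.*

The second is proved in Appendix B.

**Lemma 6.2.** *For all sufficiently large $N$, there is an odd rational function $\chi$ of degree $O(N\ln N)$ that has no real poles, is strictly increasing on $\mathbb R$, and satisfies $\chi(e^N)\le100\,\chi(1)$.*

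**Theorem 6.3 (Degree Theorem for Rational Scalarizations).** *For every objective decomposition $\Pi$, every $6\le R\le\infty$, and all sufficiently small $\varepsilon>0$,*
$$D^{\mathrm{rat}}_\Pi(1+\varepsilon,R)=\Theta\left(\ln\frac1\varepsilon\cdot\ln\ln\frac1\varepsilon\right),$$
*where the implied constants depend only on $p$.*

*Proof.* For the upper bound, apply Lemma 6.2 with $N=\ln(1/\varepsilon)$, and let
$$\phi(x):=1+\frac{\chi((x-1)/\varepsilon)}{\chi(1/\varepsilon)}.$$
This function is strictly increasing, with $\phi(0)=0$, $\phi(1)=1$, and $\phi(1+\varepsilon)\ge1.01$. Let $r$ be the least integer with $1.01^r\ge p$. For $\bar y\in\mathbb R^p_>$, set
$$s(y):=\sum_{i\in\mathrm{MIN}}\phi(y_i/\bar y_i)^r+\sum_{i\in\mathrm{MAX}}\phi(\bar y_i/y_i)^r.$$
This is a rational scalarizing function of degree $O(prN\ln N)$ with positive summands. If $y$ does not $(1+\varepsilon)$-approximate $\bar y$, one summand exceeds $p=s(\bar y)$. Thus, Lemma 2.3 applies.

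For the lower bound, it suffices to consider $R=6$. Let a rational scalarization of degree $d$ achieve quality $1+\varepsilon$. Apply Lemma 2.4 with $J=\{1,\dots,p\}$ and the triples from the proof of Theorem 4.2. Express $s(y)-s(\bar y)$ in the coordinates (4) and set $a_2=\dots=a_p$. This yields a rational function $Q(a_1,a_2)$ of degree at most $d$.

Let $\ell:=1/(2\varepsilon)$, and now let $N:=\ln(\ell/5)$. On $[-\ell,\ell]^2$, the function $Q$ has no poles, is nondecreasing in both variables, and satisfies
$$Q(a_1,a_2)<0\ \text{ if }\max\{a_1,a_2\}<0,\qquad Q(a_1,a_2)>0\ \text{ if }\max\{a_1,a_2\}\ge5.\tag{6}$$
The function $H(z):=Q(z,-\ell)/Q(z,-5)$ has degree at most $2d$, and $0<H(t)\le1$ for $t\in[5,\ell]$. We distinguish two cases.

Suppose first that $H(-t)\ge N$ for all $t\in[5,\ell]$. Then Lemma 6.1 with $E=[\ln5,\ln\ell]$ gives $2d\ge\pi^{-2}N\ln N$.

Otherwise, fix $t\in[5,\ell]$ with $H(-t)<N$, and let $q(z):=Q(-t,z)$. By (6), $q$ is negative on $[-\ell,-5]$ and positive on $[5,\ell]$. The function $g(z):=zq'(z)/q(z)$ has degree at most $2d$. By monotonicity, it is nonnegative on $[-\ell,-5]$, and
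$$\int_{\ln5}^{\ln\ell}g(-e^\sigma)\,d\sigma=\ln H(-t)<\ln N.$$
Hence, $|g(-e^\sigma)|\le2(\ln N)/N$ on a set $E\subseteq[\ln5,\ln\ell]$ of measure at least $N/2$.

Remove from $E$ the finitely many $\sigma$ for which the circle $|z|=e^\sigma$ contains a zero or a pole of $q$. For the remaining $\sigma$, the values $q(e^\sigma)$ and $q(-e^\sigma)$ have opposite signs. The change of $\arg q$ along the upper semicircle, which equals
$$\int_0^\pi\operatorname{Re}g(e^{\sigma+\mathrm i\theta})\,d\theta,$$
is therefore an odd multiple of $\pi$. Thus, $|g|\ge1$ somewhere on the circle. Lemma 6.1, applied to $g$, gives
$$2d\ge\frac N{2\pi^2}\ln\frac N{2\ln N}.$$
In both cases, $d=\Omega(N\ln N)$ with $N=\ln(1/(10\varepsilon))$. ∎

The sign pattern (6) alone can be realized with degree $O(\ln\frac1\varepsilon)$ by the construction of Beigel et al. (1995). The factor $\ln\ln\frac1\varepsilon$ is therefore caused by monotonicity.

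## 7 Discussion and Conclusion

All objective decompositions can be approximated equally well by scalarizations, but polynomials do so at very different degrees. If objective values have $\ell$ bits, then, for fixed $p$ and $\varepsilon$, the necessary degree is of order $1$ without maximized objectives, of order $\ell$ with one, and of order $2^{\ell/2}$ with two or more. In all three cases, convex separable weighted scalarizations are optimal up to an absolute constant. Allowing division removes the dependence on the decomposition and on the range. It also reduces the dependence on $1/\varepsilon$ from a square root to nearly logarithmic.

These results are unconditional, but they concern degree and not running time. A polynomial of large degree may be easy to evaluate, and a quadratic may be hard to optimize over a discrete set.

Two questions remain. First, we have determined a leading constant only for minimization with many objectives (Theorem 5.1). For two minimization objectives, does $d^2(A_\Pi(d,\infty)-1)$ converge, and do separable polynomials attain the limit? Second, the bounds in Section 5.2 and Theorem 6.3 are tight only for fixed $p$, and their dependence on the number of objectives is open.

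## Appendix A: Estimates in the Complex Domain

For $t\ge0$, let $E_t:=\{z\in\mathbb C : |z-1|+|z+1|\le2\cosh t\}$. This ellipse has boundary $\{\cosh(t+\mathrm i\theta)\mid\theta\in\mathbb R\}$ and semi-axes $\cosh t$ and $\sinh t$. In particular, $E_0=[-1,1]$. For $t\in[0,\infty)^n$, let $M(t)$ be the maximum of $|P|$ on $E_{t_1}\times\dots\times E_{t_n}$. By the maximum principle in each variable,
$$M(t)=\max_{\theta\in\mathbb R^n}|P(\cosh(t+\mathrm i\theta))|,$$
where $\cosh$ is applied componentwise.

*Proof of Lemma 2.5.* After an affine change of each variable, $I_j=[-1,1]$ for all $j$. Then $z_j\in E_t$ for all $j$, where $t\ge0$ is defined by $\cosh t=1+2\delta$. For fixed $\theta\in\mathbb R^n$, the function
$$\zeta\mapsto\zeta^{-d}P\Big(\big(\tfrac12(\zeta e^{\mathrm i\theta_j}+\zeta^{-1}e^{-\mathrm i\theta_j})\big)_{j=1}^n\Big)$$
is a polynomial in $1/\zeta$. Its modulus is at most $M$ for $|\zeta|=1$, and hence also at $\zeta=e^t$. Thus, $|P(z)|\le M(t\mathbf 1)\le Me^{dt}$. Finally, $\cosh t\ge1+t^2/2$ gives $t\le2\sqrt\delta$, and $e^t\le2\cosh t=2+4\delta$. ∎

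*Proof of Lemma 2.6.* For $t,t'\in[0,\infty)^n$ and $\theta\in\mathbb R^n$, consider the entire function
$$w\mapsto P\big(\cosh((1-w)t+wt'+\mathrm i\theta)\big).$$
It is bounded on the strip $0\le\operatorname{Re}w\le1$, and its modulus is at most $M(t)$ and $M(t')$ on the two edges. By Hadamard's three lines theorem, $M(\cdot)$ is logarithmically convex.

Let $t_j:=\ln(\delta|I_j|)$, which is nonnegative by the assumption on $z$. Let $t^{(i)}$ be obtained from $t$ by setting the $i$-th entry to $0$. Every point of $E_{t_j}$ has distance at most $\cosh t_j\le\delta|I_j|$ from $0\in I_j$. Lemma 2.5, applied to the box in which $I_i$ is replaced by $[-1,1]$, therefore gives $M(t^{(i)})\le e^{2d\sqrt\delta}$.

The average of $t^{(1)},\dots,t^{(n)}$ is $t^*:=(1-1/n)t$, so $M(t^*)\le e^{2d\sqrt\delta}$. Since $|z_j|\le(e^{t_j^*}-1)/2\le\sinh t^*_j$, we have $z_j\in E_{t^*_j}$ for all $j$. ∎

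*Proof of Lemma 2.7.* Let $r_i:=2h\rho_i$, and let $c_{i\nu}$ be the coefficient of the monomial $z_i^\nu$ in $P$. For $\nu\ge1$, the homogeneous part of degree $\nu$ is
$$P_\nu(z)=\frac1{2\pi}\int_0^{2\pi}P(e^{\mathrm i\theta}z)e^{-\mathrm i\nu\theta}\,d\theta,$$
so $|P_\nu|\le M$ on the polydisc. Averaging $P_\nu(\omega_1z_1,\dots,\omega_nz_n)$ over all $\nu$-th roots of unity $\omega_1,\dots,\omega_n$ leaves exactly $\sum_ic_{i\nu}z_i^\nu$. Choosing the arguments of the $z_i$ suitably yields $\sum_i|c_{i\nu}|r_i^\nu\le M$. Since $P(0)=0$ and $\rho_ih^\nu\le2^{-\nu}r_i^\nu$,
$$\sum_i\rho_i|P(h\mathbf e_i)|\le\sum_{\nu\ge1}2^{-\nu}\sum_i|c_{i\nu}|r_i^\nu\le M.\qquad∎$$

*Proof of Lemma 6.1.* We may assume $E\ne\emptyset$, so $r$ is not constant. Write $z=e^{\sigma+\mathrm i\theta}$ and $\lambda:=\ln(v/u)$. Let $\rho(\sigma,\theta):=|zr'(z)/r(z)|$ if $u<|r(z)|<v$, and $\rho(\sigma,\theta):=0$ otherwise. All but finitely many values have exactly $\deg r$ preimages under $r$, so a change of variables gives
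$$\int_{\mathbb R}\int_0^{2\pi}\rho^2\,d\theta\,d\sigma=\deg r\cdot\iint_{u<|w|<v}\frac{dA(w)}{|w|^2}=2\pi\lambda\deg r.$$
For $\sigma\in E$, the function $\theta\mapsto\ln|r(z)|$ traverses the interval $(\ln u,\ln v)$ at least twice along the circle. Hence, $\int_0^{2\pi}\rho\,d\theta\ge2\lambda$, and the Cauchy–Schwarz inequality yields $\int_0^{2\pi}\rho^2\,d\theta\ge2\lambda^2/\pi$. Integrating over $E$ proves the claim. ∎

## Appendix B: Monotone Building Blocks

*Proof of Lemma 3.2.* For $n\le2$, take $\psi_n(u)=u$. For $n\ge3$, we integrate a power of the Fejér kernel, as in the classical proof of Jackson's theorem. Let $\nu:=\lfloor(n+1)/4\rfloor\ge n/6$ and $h:=\nu^{-2}$. The polynomial
$$\mathcal K(u):=\frac{1-T_\nu(1-2u)}{2\nu^2u}$$
has degree $\nu-1$ and satisfies $\mathcal K(\sin^2\theta)=\sin^2(\nu\theta)/(\nu^2\sin^2\theta)$. Therefore, $0\le\mathcal K(u)\le\min\{1,h/u\}$ on $(0,1]$. If $0\le\theta\le\pi/2$ and $\sin^2\theta\le h$, then $\nu\theta\le\pi/2$ and thus $\sin(\nu\theta)\ge\frac2\pi\nu\sin\theta$. Hence, $\mathcal K\ge4/\pi^2$ on $[0,h]$.

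Let $\omega(v):=(1-v)\mathcal K(v)^4$ and
$$Z:=\int_0^1v\,\omega(v)\,dv,\qquad\psi_n(u):=\frac1Z\int_0^u\int_t^1\omega(v)\,dv\,dt.$$
Then $\deg\psi_n=4\nu-1\le n$, $\psi_n(0)=0$, and $\psi_n(1)=1$. Apart from finitely many zeros, $\omega(v)$ has the sign of $1-v$. So $\psi_n'(t)>0$ for all $t\ne1$, and $\psi_n''\le0$ on $(-\infty,1]$. Markov's inequality gives $\psi_n(u)\le n^2u$ on $[0,1]$. Furthermore,
$$Z\le\int_0^hv\,dv+h^4\int_h^\infty v^{-3}\,dv=h^2,$$
and hence
$$\psi_n(h)\ge\frac1Z\int_0^hv\,\omega(v)\,dv\ge\frac{(2/\pi)^8}{h^2}\int_0^hv(1-v)\,dv\ge\frac{(2/\pi)^8}6>\frac1{250}.$$
By concavity and monotonicity, $\psi_n(u)\ge\frac1{250}\min\{1,\nu^2u\}\ge\frac1{9000}\min\{1,n^2u\}$ on $[0,1]$. ∎

*Proof of Lemma 6.2.* We apply the trapezoidal rule to an integral representation of $x^{1/N}$. This is a known way of constructing rational approximations (Stenger 1986). What has to be checked is that the result is monotone.

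Let $N\ge3$, $\gamma:=1/N$, and $h:=1/\ln N$. For $j\in\mathbb Z$, let
$$\kappa_j(x):=2he^{\gamma jh}\frac{xe^{jh}}{x^2+e^{2jh}}.$$
Then $\kappa_j(e^\sigma)=he^{\gamma jh}\operatorname{sech}(\sigma-jh)$. The derivative $\kappa_j'(x)$ has the sign of $e^{jh}-|x|$ and is at most $\kappa_j'(0)=2he^{-(1-\gamma)jh}$. The series $\Phi:=\sum_{j\in\mathbb Z}\kappa_j$ and its termwise derivative converge locally uniformly on $(0,\infty)$.

We first show that $\Phi'>0$. Since $\int_{\mathbb R}e^{-au}\operatorname{sech}u\,du=\pi/\cos(\pi a/2)$ for $|\operatorname{Re}a|<1$, Poisson summation for the Schwartz function $e^{-\gamma u}\operatorname{sech}u$ gives
$$\frac d{d\sigma}\Phi(e^\sigma)=e^{\gamma\sigma}\sum_{l\in\mathbb Z}\frac{\pi(\gamma+\mathrm i\omega_l)}{\cos\big(\pi(\gamma+\mathrm i\omega_l)/2\big)}\,e^{\mathrm i\omega_l\sigma},\qquad\omega_l:=2\pi l\ln N.$$
The term with $l=0$ is at least $\pi/N$. For $l\ne0$, the denominator has modulus at least $\sinh(\pi^2|l|\ln N)$, so these terms have total modulus $O(N^{-\pi^2}\ln N)$. Thus, $\Phi'>0$ on $(0,\infty)$ for all sufficiently large $N$.

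We now truncate the series. Let $n:=\lceil N/h\rceil$ and
$$\chi(x):=\sum_{j=0}^n\kappa_j(x)+\lambda x,\qquad\lambda:=\sum_{j>n}\kappa_j'(0)\le2\int_N^\infty e^{-(1-\gamma)u}\,du\le4e^{1-N}.$$
This function is odd, has no real poles, and has degree at most $2n+3=O(N\ln N)$.

For $0\le x\le1$, all $\kappa_j'(x)$ with $j\ge0$ are nonnegative, so $\chi'(x)\ge\lambda>0$. For $x\ge1$, we have $\kappa_j'(x)\le0$ for $j<0$ and $\sum_{j>n}\kappa_j'(x)\le\lambda$, so $\chi'(x)\ge\Phi'(x)>0$. Hence, $\chi$ is strictly increasing on $\mathbb R$.

Finally, since $h\le1$ and $\gamma nh\le2$,
$$\chi(1)\ge h\sum_{j=0}^n\operatorname{sech}(jh)\ge\int_0^1\operatorname{sech}u\,du>\frac12$$
and
$$\chi(e^N)\le e^2h\sum_{j\in\mathbb Z}\operatorname{sech}(N-jh)+4e\le e^2(\pi+1)+4e<50.\qquad∎$$
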